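# A Square-Root Law for Post-Decoding onto Contiguous Districting Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-space black-box optimization can handle implicit constraints by moving each decoded point to the nearest feasible decision. We determine how many districting plans this post-decoding step can reach when it is exact. Consider a planar map with $L$ regions and a fixed number of contiguous zones, with ties broken lexicographically. An affine decoder of latent dimension $d\le L$ reaches at most $\exp(O(\sqrt{dL}))$ plans. On the square grid, an explicit decoder matches this bound. For grid plans with boundary length at most $\Pi$, where $d\le\Pi\le L$, the exponent becomes $\sqrt{d\Pi}$, up to a factor $\log L$. Under independent Gaussian assignment costs on the grid, with contiguity as the only constraint, the best affine decoder chosen without seeing the costs captures a $\Theta((d/L)^{1/4})$ fraction of the optimal expected improvement. When $d=o(L)$, every search confined to the reach of such a decoder therefore has linear regret.

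## 1 Introduction

Public policy decisions are often high-dimensional, costly to evaluate, and subject to rules that are easier to check than to formulate. Police redistricting is a leading example. For such problems, Xing, Lee, Liu and Zhu (2025) propose `CageBO`. It learns a decoder from feasibility labels, runs Bayesian optimization in the latent space, and replaces each infeasible output by the nearest plan in an archive of feasible plans.

Two obstacles separate this search from the best plan. (1) The archive is finite, so post-decoding only approximates projection onto the feasible region. (2) The latent space is small, so some plans may have no latent preimage. Xing et al. state a regret bound of $\widetilde O(\sqrt{T\gamma_T}+\sqrt d\,(n+T)^{d/(d+1)})$, whose second term accounts for the first obstacle. Their proof sets the second aside by identifying the optimal plan with a latent point.

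In this paper, we remove the first obstacle and measure the second. With exact projection, contiguity turns out to supply decoding power of its own. Rounding a straight line of scores produces $O(L)$ plans, whereas projecting a line onto contiguous plans can produce $\exp(\Omega(\sqrt L))$. We also show that this power has a sharp limit.

**Contributions.** The number of zones is fixed throughout.

1. We prove that an affine decoder reaches at most $\exp(O(\sqrt{dL}))$ contiguous plans on any planar map. The bound allows additional local rules and conditions on zone sizes and perimeters. A decoder with $P$ affine pieces gains at most a factor $P$.
2. We construct a matching affine decoder on the grid. Its post-decoded plan displays $\Omega(\sqrt{L/d})$ binary digits of each latent coordinate that it uses.
3. We extend both bounds, within a factor $\log L$ in the exponent, to grid plans with a boundary budget.
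4. For Gaussian additive costs on the grid, we find the order of the best improvement available to a piecewise affine decoder chosen independently of the costs. This gives regret lower bounds for every surrogate and acquisition function.

**Related work.** Wang et al. (2016) combine an affine decoder with projection onto a box. Grosnit et al. (2021) obtain sublinear regret by assuming that retraining eventually recovers the optimizer. Long, Cartis and Fink Shustin (2025) isolate the representation gap of a fixed decoder and bound it from above. We give lower bounds on this gap over a whole class of decoders.

Our counting question belongs to parametric optimization. Counting parameter regions along a recursion goes back to Gusfield (1980). Fernández-Baca and Slutzki (1994) treat one parameter at bounded treewidth. Gajjar and Radhakrishnan (2019) treat planar shortest paths, and Barth, Funke and Proissl (2022) treat shortest paths with several parameters. Exponential examples for other problems appear in Carstensen (1983), Kortenkamp et al. (1997), and Hrubeš and Yehudayoff (2021). We borrow the parabola argument used in the last two. We know of no earlier matching bounds for contiguous plans, even for $d=1$.

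Several other tools are borrowed. Our upper bound uses the parity count of Cygan et al. (2011), the greedy bases of Bodlaender et al. (2015), and a bisection argument in the style of Bhatt and Leighton (1984). Our construction uses the parity encoding of Lechner, Hauke and Zoller (2015). Aboulker et al. (2019) also simulate dense quadratic problems on grids, and Demaine et al. (2021) use connectivity gadgets to prove that completing a two-zone grid plan is NP-complete.

## 2 Preliminaries

**Problem setup.** A map is a connected planar graph $(V,E)$ with $L$ vertices, called regions. The *grid* is the $m\times m$ square grid, so that $L=m^2$. A plan $x\in[J]^V$ assigns each region to one of $J\ge2$ zones. We identify it with its assignment matrix in $\{0,1\}^{L\times J}$. An edge is *cut* if its ends lie in different zones.

A nonempty feasible region $\mathcal S$ is *admissible* if it is defined by the following constraints.

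- **Contiguity.** Every zone is nonempty and connected.
- **Local rules.** Each region has a list of allowed zones, and each edge has a list of allowed pairs.
- **Count rules.** An arbitrary condition is imposed on $K$ counts. A count is a sum of $\{0,1\}$-valued terms, one per region and one per edge, each depending only on the zones there.

Count rules cover zone sizes, perimeters, and distance from an existing plan. None of these rules need be known to the optimizer. We write $h$ for the indicator of $\mathcal S$. The positive constants $c,C$ depend only on $J$ and $K$ and may change between uses.

**Exact post-decoding.** All plans have the same Euclidean norm. The feasible plan nearest to $y\in\mathbb R^{L\times J}$ is therefore the one of highest *score*:
$$\psi_{\mathcal S}(y)=\operatorname*{argmax}_{x\in\mathcal S}\sum_{l\in V}y_{l,x_l}.$$
Ties are broken lexicographically, using a fixed order of the regions. The *reach* of a decoder $\mathtt{dec}:\mathbb R^d\to\mathbb R^{L\times J}$ is
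$$\mathcal R=\{\psi_{\mathcal S}(\mathtt{dec}(z)):z\in\mathbb R^d\}.$$

A decoder has *$P$ pieces* if at every point it agrees with one of $P$ fixed affine maps. By Lemma 8, applied layer by layer, a ReLU network with $q$ hidden layers of width $W$ and an affine output has $\log P=O(qd\log(2+W/d))$.

## 3 Proposed Method

We build an affine decoder of maximal reach, up to the constant in the exponent, in two steps. First, we write a quadratic function of binary *spins* on a square array whose maximizer spells the latent point in binary. Second, we make contiguity carry out that maximization.

Both steps rank several criteria by priority. All criteria but the last are integer-valued. We combine them by multiplying each by a constant larger than the range of the weighted sum of the later ones.

### 3.1 Binary Representation

To read $k$ digits of a number $z\in[0,2^k-1]$, take binary variables $\xi_{ij}$ for $0\le i,j\le k$, subject to
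$$\xi_{ii}=0,\qquad \xi_{ij}\oplus\xi_{i,j+1}\oplus\xi_{i+1,j}\oplus\xi_{i+1,j+1}=0.\tag{1}$$
The solutions are exactly $\xi_{ij}=a_i\oplus a_j$, where $a_0=0$ and $a_1,\dots,a_k$ are arbitrary bits. Put $N=\sum_{i=1}^k2^{i-1}a_i$. Since $a_i=\xi_{0i}$ and $2a_ia_j=\xi_{0i}+\xi_{0j}-\xi_{ij}$, the expression
$$2zN-N^2=z^2-(z-N)^2\tag{2}$$
is linear in $\xi$, with coefficients affine in $z$. For integer $z$, its unique maximizer has $N=z$.

We enforce (1) using only products of adjacent spins. For each parity equation, call its variables $\alpha,\beta,\gamma,\delta$ in the order written. Add three private variables $p,e,e'$ and form the tile
$$\begin{matrix}\alpha&\alpha&\beta\\ \alpha&e&\beta\\ p&p&p\\ \gamma&e'&\delta\\ \gamma&\gamma&\delta\end{matrix}$$
Place tile $(i,j)$ in position $(i,j)$ of a $k\times k$ array. Each entry is a spin, and the copies of each variable form a connected set. The priorities are:

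1. Minimize the sum of $(s-s')^2$ over adjacent copies of the same variable.
2. Minimize $\sum_i\xi_{ii}$ plus the sum over tiles of $(\alpha+\beta+p-2e)^2+(\gamma+\delta+p-2e')^2$.
3. Maximize the linear expression for (2).

Every product of distinct variables in the second criterion can be placed on an adjacent pair of copies. Once the copies agree, that criterion can vanish exactly when (1) holds, and it then determines $p,e,e'$.

Use one such array for each of $d$ latent coordinates. They fit in an $r\times r$ square with $r=5k\lceil\sqrt d\rceil$. Give unused spins a negative linear coefficient. We obtain
$$Q_z(s)=\sum_{u\sim v}\kappa_{uv}s_us_v+\sum_ub_u(z)s_u,\qquad s\in\{0,1\}^{[r]^2},\tag{3}$$
where $u\sim v$ denotes adjacency and each $b_u$ is affine. The maximizers for $z\in\{0,\dots,2^k-1\}^d$ are unique and pairwise distinct.

### 3.2 Post-Decoding Process

We now realize any function of the form (3) on a grid with $m\ge12r+J+4$.

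**Base plan.** Take a patch of $12r+6$ rows and $6r+1$ columns in the top right corner. Number its rows and columns from 1, starting at its top left. Its last column belongs to zone 2. In its other columns, rows $2\sigma-1$ and $2\sigma$ form *stripe* $\sigma$. Odd stripes belong to zone 1 and even stripes to zone 2. Zones $3,\dots,J$ are single regions in the last column, just below the patch. Everything else belongs to zone 1.

A region is *flipped* if it has switched between zones 1 and 2. A *free* region may be flipped or not. Unless specified below, each region is pinned to its base zone.

**Wires.** *Seam* $\sigma$ is the boundary between rows $2\sigma$ and $2\sigma+1$. *Track* $j$ consists of columns $3j+1$ and $3j+2$. Its *domino* on seam $\sigma$ is the pair of regions across that seam in column $3j+1$ if $j\equiv\sigma\pmod2$, and in column $3j+2$ otherwise.

Spin $(p,q)\in[r]^2$ receives the five dominoes of track $p-q+r$ on seams
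$$3(p+q)-2,\ \dots,\ 3(p+q)+2.$$
These ten regions are free. Read from top to bottom, they form the spin's *wire*. Two wires on one track are separated by at least one unused seam. A wire represents $s=1$ if exactly the upper regions of its dominoes are flipped, and $s=0$ if exactly the lower ones are.

**Links.** Adjacent spins lie on consecutive tracks $j-1,j$ and share two consecutive seams. On the shared seam with $\sigma\equiv j\pmod2$, their dominoes flank column $3j$. We put a link there according to the sign of $\kappa_{uv}$, and no link if $\kappa_{uv}=0$. Rows $2\sigma-1,\dots,2\sigma+2$ of columns $3j-1,3j,3j+1$ are as follows:
$$
\kappa_{uv}>0:\quad\begin{matrix}\circ&*&\circ\\ X&\circ&X'\\ X&\bullet&X'\\ \bullet&\bullet&\bullet\end{matrix}
\qquad\qquad
\kappa_{uv}<0:\quad\begin{matrix}\circ&\circ&\circ\\ X&*&X'\\ X&\circ&X'\\ \bullet&\bullet&\bullet\end{matrix}
$$
Here $\circ$ and $\bullet$ are the base zones above and below the seam, and $*$ is free. The dominoes $X,X'$ are entirely $\bullet$ for spin value 1 and entirely $\circ$ for spin value 0. In a negative link, the region below $*$ is pinned in its flipped state.

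For a spin assignment $s$, let $x(s)$ be the plan that obeys the pins and whose wires represent $s$, with the links set as follows. In a positive link, $*$ is flipped exactly when both spins are 0. In a negative link, it is flipped exactly when the spins differ.

**Lemma 1.** *Every $x(s)$ is contiguous. For any bounded $Z\subset\mathbb R^d$, there is an affine decoder such that, for all $z\in Z$, the contiguous plans nearest to $\mathtt{dec}(z)$ are exactly the plans $x(s)$ with $s\in\operatorname{argmax}Q_z$.*

### 3.3 Theoretical Analysis

We now state the two main bounds. All proofs are in the appendix.

**Theorem 2 (limit on reach).** *Let $\mathcal S$ be admissible, and let the decoder have $P$ pieces and latent dimension $1\le d\le L$.*

*(a) On every planar map, $|\mathcal R|\le P\exp(C\sqrt{dL})$.*

*(b) On the grid, suppose every feasible plan has at most $\Pi$ cut edges, where $d\le\Pi\le L$. Then $|\mathcal R|\le P\exp(C\sqrt{d\Pi}\log L)$.*

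**Theorem 3 (matching construction).** *On the grid, let $C\le\Pi\le L$ and $1\le d\le\Pi$. There are an affine decoder and at least $\exp(c\sqrt{d\Pi})$ latent points whose nearest contiguous plans are unique, are pairwise distinct, and have at most $\Pi$ cut edges.*

**Remark.** Taking $\Pi=L$ shows that the largest affine reach over all contiguous grid plans is $\exp(\Theta(\sqrt{dL}))$, out of $\exp(\Theta(L))$ plans. Positive scaling and constant shifts of the scores do not affect projection. The decoder can therefore be made to map its latent box into $[0,1]^{L\times J}$.

**Remark.** Theorem 2 needs some restriction on the implicit constraints. Take the plans $x(s)$ without links, with $r$ as large as possible and $k=\lfloor r^2/3\rfloor$. Keep only those whose spins spell $(N,N^2)$ for $0\le N<2^k$, padded with zeros. On this set, (2) is a linear score, so one latent dimension reaches $2^{\Omega(L)}$ plans. This is the example of Kortenkamp et al. (1997), placed on a map. Enlarging the set to all contiguous plans reduces the reach of the same decoder to $\exp(O(\sqrt L))$. A larger archive can thus give a much smaller reach.

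## 4 Case Study: Police Redistricting

Suppose that assigning region $l$ to zone $j$ has an unknown cost $w_{lj}$. Let the costs be independent standard Gaussians, and minimize
$$f(x)=\sum_lw_{l,x_l}.$$
This is a Gaussian process with a linear kernel, and each fixed plan has expected cost zero. Let $x_*$ minimize $f$ on $\mathcal S$, and let $R_T=\sum_{t\le T}(f(x_t)-f(x_*))$.

A *latent search* fixes a decoder and an archive of $n\ge1$ feasible plans independently of $w$. It then evaluates only plans in the archive or in $\mathcal R$, chosen by any rule.

This includes `CageBO` when its decoder assigns each region to its highest-scoring zone, with ties going to the smallest index. If that rounded plan is feasible, it equals $\psi_{\mathcal S}(\mathtt{dec}(z))$. Otherwise, the algorithm uses an archived or previously generated plan. The version of `CageBO` with exact projection is also a latent search.

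**Theorem 4.** *Consider the grid with $L\ge C$, and decoders with $P$ pieces and $1\le d\le L$.*

*(a) Let $\mathcal S$ consist of all contiguous plans, and put $H=\min\{L,\sqrt{dL}+\log P\}$. Then*
$$\mathbb Ef(x_*)=-\Theta(L),\qquad \min_{\mathtt{dec}}\ \mathbb E\min_{x\in\mathcal R}f(x)=-\Theta(\sqrt{LH}).$$
*If $d\le cL$ and $\log(nP)\le cL$, every latent search has $\mathbb E[R_T]\ge cLT$ for all $T$.*

*(b) Let $\mathcal S$ consist of the contiguous plans with at most $\Pi$ cut edges, where $C\le\Pi\le L$. Set the costs to zero outside the top right square of side $\lfloor\sqrt\Pi\rfloor$. If $d\le c\Pi/\log^2L$ and $\log(nP)\le c\Pi$, every latent search has $\mathbb E[R_T]\ge c\Pi T$ for all $T$.*

**Remark.** Part (a) measures what exact projection can add. By Lemma 8, rounding an affine decoder gives at most $\exp(Cd\log(2L/d))$ plans. The expected improvements available to affine decoders therefore compare as follows.

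| Plans available | Expected improvement |
|---|---|
| Rounded outputs and an archive of size $n$ | $O\big(\sqrt{L(d\log(2L/d)+\log n)}\big)$ |
| Exact projections, with the best decoder | $\Theta(d^{1/4}L^{3/4})$ |
| All contiguous plans | $\Theta(L)$ |

## 5 Conclusion

With a fixed number of zones, exact projection onto contiguous grid plans lets an affine decoder reach $\exp(\Theta(\sqrt{dL}))$ plans, and no planar map allows a larger order. For $d\ll L$ this far exceeds rounding. Covering all contiguous grid plans nevertheless requires $d=\Omega(L)$ or exponentially many affine pieces.

The results are asymptotic and give no numerical conclusion for Atlanta's 78 regions. The construction uses high latent precision, and we do not claim that a smooth surrogate searches it efficiently. The counting bounds do not depend on the objective, but the regret bounds concern additive costs rather than workload variance. They do not cover retraining on objective values, random sampling by the decoder, or a softmax applied before Euclidean projection. Whether the logarithm in Theorem 2(b) can be reduced remains open.

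## References

- Aboulker, Fiorini, Huynh, Macchia and Seif (2019). Extension complexity of the correlation polytope. *Oper. Res. Lett.* 47.
- Barth, Funke and Proissl (2022). An upper bound on the number of extreme shortest paths in arbitrary dimensions. *ESA*.
- Bhatt and Leighton (1984). A framework for solving VLSI graph layout problems. *J. Comput. Syst. Sci.* 28.
- Bodlaender (1998). A partial $k$-arboretum of graphs with bounded treewidth. *Theor. Comput. Sci.* 209.
- Bodlaender, Cygan, Kratsch and Nederlof (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.* 243.
- Carstensen (1983). Complexity of some parametric integer and network programming problems. *Math. Program.* 26.
- Cygan, Nederlof, Pilipczuk, Pilipczuk, van Rooij and Wojtaszczyk (2011). Solving connectivity problems parameterized by treewidth in single exponential time. *FOCS*.
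- Demaine, Lynch, Rudoy and Uno (2021). Yin-Yang puzzles are NP-complete. *CCCG*.
- Fernández-Baca and Slutzki (1994). Parametric problems on graphs of bounded tree-width. *J. Algorithms* 16.
- Gajjar and Radhakrishnan (2019). Parametric shortest paths in planar graphs. *FOCS*.
- Grosnit et al. (2021). High-dimensional Bayesian optimisation with variational autoencoders and deep metric learning. arXiv:2106.03609.
- Gusfield (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley.
- Hrubeš and Yehudayoff (2021). Shadows of Newton polytopes. *CCC*.
- Kortenkamp, Richter-Gebert, Sarangarajan and Ziegler (1997). Extremal properties of 0/1-polytopes. *Discrete Comput. Geom.* 17.
- Lechner, Hauke and Zoller (2015). A quantum annealing architecture with all-to-all connectivity from local interactions. *Sci. Adv.* 1.
- Lipton and Tarjan (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36.
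- Long, Cartis and Fink Shustin (2025). Nonlinear dimensionality reduction techniques for Bayesian optimization. arXiv:2510.15435.
- Wang, Hutter, Zoghi, Matheson and de Freitas (2016). Bayesian optimization in a billion dimensions via random embeddings. *JAIR* 55.
- Xing, Lee, Liu and Zhu (2025). Black-box optimization with implicit constraints for public policy. *AAAI*. arXiv:2310.18449.

## Appendix: Details of Theoretical Analysis

### A.1 Proof of Theorem 2

It suffices to treat each affine piece separately, so assume $P=1$.

For $U\subseteq V$, view $h$ as a matrix whose rows are assignments to $U$ and whose columns are assignments to $V\setminus U$. Let $\operatorname{rk}(U)$ be its rank over $\mathbb F_2$. We first bound the reach in terms of these ranks, and then bound the ranks.

**Lemma 5.** *Partition $V$ into blocks $U_1,\dots,U_B$. Suppose each block is recursively split in two to depth $D$, with empty parts allowed. Suppose also that the final parts contain at most two regions, and that every part at height $i$ above the final level has rank at most $\exp(C2^{i/2})$. Then every affine decoder satisfies*
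$$\log|\mathcal R|\le\sum_{b=1}^B\log\operatorname{rk}(U_b)+Cd\,2^{D/2}\log(2+B/d).$$

*Proof.* Given $z$, order the assignments to $U$ by decreasing score, breaking ties lexicographically. Let $\mathcal B_U(z)$ consist of those whose rows are not in the span of earlier rows. It has $\operatorname{rk}(U)$ elements.

If $U'\subseteq U$, every member of $\mathcal B_U(z)$ restricts to a member of $\mathcal B_{U'}(z)$. Indeed, suppose the row of an assignment $a$ to $U'$ is a sum of rows of earlier assignments $a_t$. For any assignment $b$ to $U\setminus U'$, the row of $(a,b)$ is then the sum of the rows of $(a_t,b)$. Each $(a_t,b)$ precedes $(a,b)$.

The matrix for $U=V$ has one column, so $\mathcal B_V(z)=\{\psi_{\mathcal S}(\mathtt{dec}(z))\}$. Hence
$$\psi_{\mathcal S}(\mathtt{dec}(z))\in\mathcal B_{U_1}(z)\times\dots\times\mathcal B_{U_B}(z).\tag{4}$$

We count the possible tuples of bases from the bottom up. If $U$ splits into $U'$ and $U''$, then $\mathcal B_U\subseteq\mathcal B_{U'}\times\mathcal B_{U''}$. Greedy selection from any superset of $\mathcal B_U$ returns $\mathcal B_U$. Thus $\mathcal B_U$ is determined by the order of the candidates in this product. At height 0, we take all assignments as candidates, of which there are at most $J^2$.

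Fix all bases below height $i$. The candidate orders at height $i$ are determined by the signs of at most $B2^{D-i}\exp(C2^{i/2})$ score differences, each affine in $z$. By Lemma 8, the logarithm of the number of tuples $(\mathcal B_{U_b})_b$ is at most
$$Cd\sum_{i=0}^D\big(\log(2+B/d)+D-i+2^{i/2}\big)\le Cd\,2^{D/2}\log(2+B/d).$$
By (4), each tuple accounts for at most $\prod_b\operatorname{rk}(U_b)$ plans. ∎

**Lemma 6.** *If $\mathcal S$ is admissible and $Y\subseteq V$ meets every edge between $U$ and $V\setminus U$, then*
$$\operatorname{rk}(U)\le2^J(2J)^{|Y|}(1+4|U\cup Y|)^K.$$

*Proof.* List the regions with $U$ first. A *marking* of a plan is a vector in $\{0,1\}^V$ that agrees across uncut edges and is zero at the first region of each zone. If all zones are nonempty and have $q$ components in total, there are $2^{q-J}$ markings. Thus, modulo 2, $h$ equals the number of markings times the indicator that all zones are nonempty and the local and count rules hold.

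Split this number according to three pieces of data:

- the zones and marks on $Y$;
- the set of zones that meet $U$;
- the contribution to each count from regions in $U$ and edges within $U\cup Y$.

By planarity, there are at most $3|U\cup Y|$ such edges, so the stated bound covers the number of choices. Every other edge lies within $(V\setminus U)\cup Y$. Once the data are fixed, each condition therefore involves only zones and marks on $U$, or only those on $V\setminus U$. Each choice contributes a matrix of rank at most one. ∎

**Part (a).** Pad $E$ with dummy items, incident to no region, to a size $2^{D_0}\in[3L,6L)$. For a set $F$ of items, let $\partial F$ consist of the regions incident both to $F$ and to its complement. We recursively halve the items so that each part of size $2^i$ satisfies
$$|\partial F|\le C_1 2^{i/2}.\tag{5}$$
The full set has empty boundary.

Given a part $F$ of size $2^i\ge2$, use Lemma 7 to order it so that each prefix shares at most $C_02^{i/2}$ regions with the remaining suffix. For each region of $\partial F$, put a token on one incident edge of $F$. Slide a window of length $|F|/2$ from the first half of the order to the second. Its token count changes by at most two per step, and its initial and final counts sum to $|\partial F|$. Some window therefore has a count within one of $|\partial F|/2$.

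Split $F$ into this window and the rest. A boundary region of either half is shared with the other half, or else has its token in that half. So each new boundary has size at most
$$|\partial F|/2+1+2C_02^{i/2}.$$
This proves (5) by induction, with $C_1=5(1+2C_0)$.

Attach every region to one incident edge. A part $F$ then defines a set $U$ of at most $2|F|$ regions, and $\partial F$ meets every edge leaving $U$. Lemma 6 and (5) give $\operatorname{rk}(U)\le\exp(C2^{i/2})$.

Apply Lemma 5 to the level with $B=2^{\lceil\log_2d\rceil}\le2d$ parts. There $2^D\le6L/d$, so both terms are at most $C\sqrt{dL}$. ∎

**Part (b).** Let $\ell\le m$ be the largest power of two not exceeding $\sqrt{\Pi/d}$. A *net* consists of the rows in one residue class modulo $\ell$ and the columns in one residue class, with the edges running along them. It is connected. Its complement consists of rectangles with sides less than $\ell$. The net regions surrounding a rectangle, including corners, form a path or cycle, which we call its *ring*.

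By averaging, every feasible plan has a net with at most $2\Pi/\ell$ cut edges. Call a rectangle *special* if its ring lies in one zone but the rectangle meets another zone. It then contains all of that other zone, so at most $J$ rectangles are special.

Record the net, the zones on it, and the special rectangles. The zones on the net are determined by its cut edges, the zones at their ends, and the zone of one region. The number of records is therefore at most
$$\ell^2J(1+2LJ^2)^{2\Pi/\ell}(L+1)^J\le L^{C\Pi/\ell}.\tag{6}$$

For each record that occurs, restrict $\mathcal S$ by pinning the net. Also pin each nonspecial rectangle whose ring lies in one zone to that zone. The resulting sets $\mathcal S'$ are admissible and cover $\mathcal S$. If $\psi_{\mathcal S}(y)\in\mathcal S'$, then $\psi_{\mathcal S'}(y)=\psi_{\mathcal S}(y)$. It thus suffices to bound the reach for each $\mathcal S'$.

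Apply Lemma 5 to $\mathcal S'$, taking the rectangles and the individual net regions as blocks. Halve them alternately horizontally and vertically, to depth $D=2\log_2\ell$. A part at height $i$ has sides at most $2^{\lceil i/2\rceil}$. Lemma 6, with $Y$ its border, gives the required rank bound.

Pinned blocks have rank one. Now consider an unpinned rectangle with $a$ cut edges on its ring. The ring has at most $a+1$ single-zone arcs. An assignment to the rectangle with a nonzero row obeys all local rules involving the rectangle. Moreover, any of its components that does not join the ring is an entire zone. Its row is therefore determined by:

- which arcs it connects;
- which zones it encloses;
- the counts contributed by its regions and incident edges.

Its rank is consequently at most $(a+1)^{a+1}2^J(1+3L)^K\le L^{C(a+1)}$.

Each net edge lies on at most two rings. So the values of $a$ sum to at most $4\Pi/\ell$, and at most $4\Pi/\ell+J$ rectangles are unpinned. Lemma 5 and (6) give
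$$\log|\mathcal R|\le C(\Pi/\ell+d\ell)\log L\le C\sqrt{d\Pi}\log L.\qquad\blacksquare$$

### A.2 Proofs of Lemma 1 and Theorem 3

**Contiguity of $x(s)$.** We claim that within a stripe, flipped regions in different rows never lie in equal or adjacent columns. In stripe $\sigma$, measure columns modulo 6 from $3\sigma$. Flips in the bottom row occur only at offsets $-1,0,1$. Flips in the top row occur only at offsets $2,3,4$, or at the free region of a positive link, which has offset 0.

The pairs at offsets $(1,2)$ and $(-1,-2)$, if both regions are free, are consecutive in one wire. They are never both flipped. The free region of a positive link is flipped only when the three regions in the row below it are unflipped. This proves the claim.

Any two adjacent columns of a stripe therefore have a row in which both regions are unflipped. So the unflipped regions of each stripe are connected and meet both of its ends. They join zone 1 on the left or zone 2 on the right, as appropriate.

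It remains to connect each flipped region to an unflipped region of its new zone.

- A flipped domino region joins its partner.
- The flipped $*$ of a positive link joins the region above it. That region is unflipped, because links in one column occur only on seams of one parity.
- In a negative link with $*$ unflipped, the pinned flipped region joins $*$.
- In a negative link with $*$ flipped, one domino is $\bullet$ and the other is $\circ$. The two flipped link regions join these dominoes, each of which contains an unflipped region.

Hence $x(s)$ is contiguous.

**Constraints forced by contiguity.** Consider any contiguous plan that obeys the pins and keeps free regions in zones 1 and 2. Two consecutive wire regions cannot both be flipped. Otherwise, the $2\times2$ square of their track containing them would be a checkerboard, contrary to Lemma 9.

Suppose in addition that flips alternate along every wire, so that the wires represent some $s$. Let $\phi\in\{0,1\}$ indicate whether the free region of the link between $u$ and $v$ is flipped. In a positive link, $\phi=1$ together with a spin of value 1 creates a checkerboard. In a negative link, $\phi=1$ isolates $*$ if both spins are 0, and isolates the region below $*$ if both are 1. Therefore
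$$\phi\le(1-s_u)(1-s_v)\quad\text{or}\quad\phi\le s_u\oplus s_v,\tag{7}$$
respectively. The plan $x(s)$ attains equality at every link.

**The decoder.** Use the following priorities, each of which is linear in the assignment matrix.

1. Minimize the number of regions in a zone not permitted by the construction.
2. Maximize the sum, over consecutive pairs of wire regions, of the number flipped in the pair.
3. Maximize a reward of $\kappa_{uv}\phi$ for each positive link and $|\kappa_{uv}|\phi/2$ for each negative link, plus a linear function of the spins. Read each spin from the top region of its wire.

The first criterion can be zero. The second is then at most the number of pairs, with equality exactly when all wires alternate, as they do in $x(s)$. By (7), every optimal plan is therefore of the form $x(s)$.

On $x(s)$, each link reward equals $\kappa_{uv}s_us_v$ plus an affine function of $s$. Choose the linear function in the third criterion so that this criterion equals $Q_z(s)$ up to a constant. Its coefficients are affine in $z$. Since $Z$ is bounded, the priority weights can be chosen independently of $z$. This proves Lemma 1. ∎

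**Proof of Theorem 3.** Apply Section 3 to $d'$ of the latent coordinates, with
$$d'=\min\{d,\lfloor\Pi/300^2\rfloor\},\qquad k=\big\lfloor\sqrt{\Pi/d'}/300\big\rfloor.$$
For $\Pi\ge C$, we have $d'\ge cd$, $k\ge1$ and $r\le\sqrt\Pi/30$. Hence $12r+J+4\le\lfloor\sqrt\Pi\rfloor\le m$.

Lemma 1 gives $2^{d'k}\ge\exp(c\sqrt{d\Pi})$ distinct plans, each uniquely nearest to its decoded point. Every cut edge has an end outside zone 1, so each plan has at most
$$4\big((12r+6)(6r+1)+J\big)\le504r^2+4J\le\Pi$$
cut edges. ∎

### A.3 Proof of Theorem 4

Let $\mathcal F_{d,\Pi}$ be the family of $2^{d'k}\le\exp(\sqrt{d\Pi})$ plans just constructed. Its patch lies in the square that carries the costs in part (b). We first show that, in either cost model,
$$\mathbb E\min_{x\in\mathcal F_{d,\Pi}}f(x)\le-c\,d^{1/4}\Pi^{3/4}.\tag{8}$$

For each latent coordinate used and each $0\le i<j\le k$, select a wire region $l$ whose flip indicator is $\xi_{ij}$. Its cost is
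$$\tfrac12(w_{l1}+w_{l2})+g_{ij}(-1)^{a_i+a_j},\qquad g_{ij}=\pm\tfrac12(w_{l1}-w_{l2}).$$
The $g_{ij}$ are independent $\mathcal N(0,1/2)$ variables.

Choose $a_1,\dots,a_k$ successively so that each sum $\sum_{i<j}g_{ij}(-1)^{a_i+a_j}$ is nonpositive. The $j$th sum then has expectation $-\sqrt{j/\pi}$. The chosen plan depends only on the $g_{ij}$, so all other cost terms have mean zero. Its expected cost is at most $-cd'k^{3/2}$, which proves (8).

Conversely, suppose each plan has cost variance at most $v$. For any nonempty set $\mathcal A$ of plans chosen independently of $w$, the Gaussian maximal inequality gives
$$\mathbb E\min_{x\in\mathcal A}f(x)\ge-\sqrt{2v\log|\mathcal A|}.\tag{9}$$

**Part (a).** Use (8) with $d=\Pi=L$, and (9) with $v=L$ and $|\mathcal S|\le J^L$. This gives $\mathbb Ef(x_*)=-\Theta(L)$. Theorem 2(a) and (9) give $\mathbb E\min_{\mathcal R}f\ge-C\sqrt{LH}$.

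If $\log P\le\sqrt{dL}$, then (8) with $\Pi=L$ matches this bound. Otherwise, put $d''=\min\{L,\lfloor(\log P)^2/L\rfloor\}$. The family $\mathcal F_{d'',L}$ has at most $P$ plans, so a piecewise constant decoder can list them. By (8), that decoder attains expected cost at most $-c\sqrt{LH}$.

Finally, apply (9) to the union of the archive and $\mathcal R$. Every latent search satisfies
$$\frac{\mathbb E[R_T]}T\ge cL-C\sqrt{L\big(\sqrt{dL}+\log(nP)\big)},$$
which gives the stated regret bound.

**Part (b).** Use (8) with $d=\Pi$, then (9) with $v=\Pi$ and Theorem 2(b). This gives
$$\frac{\mathbb E[R_T]}T\ge c\Pi-C\sqrt{\Pi\big(\sqrt{d\Pi}\log L+\log(nP)\big)},$$
and the claim follows. ∎

**Technical lemmas.** The proofs use three standard facts.

**Lemma 7** (Lipton and Tarjan 1979; Bodlaender 1998). *A planar graph with $v$ vertices has pathwidth $O(\sqrt v)$. Hence its edges can be ordered so that every prefix shares $O(\sqrt v)$ vertices with the remaining suffix.*

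For the second statement, order the edges by the first bag containing both ends. Every shared vertex lies in the bag of the last edge of the prefix.

**Lemma 8.** *Any $M$ affine functions on $\mathbb R^d$ realize at most $(2e(1+M/d))^d$ sign vectors in $\{-,0,+\}^M$.*

The maximum number satisfies $F(M,d)\le F(M-1,d)+2F(M-1,d-1)$. Thus $F(M,d)\le\sum_{i\le d}2^i\binom Mi\le2^d\binom{M+d}d$, which gives the bound.

**Lemma 9.** *In a contiguous grid plan, no $2\times2$ square has one zone on one diagonal and a different zone on the other.*

Otherwise, join the first pair by a simple path in its zone, and close the path across the square. The resulting Jordan curve separates the second pair, and no path in the second zone can cross it.
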